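# Tight Runtime Bounds for the (1,λ) ES over All Adaptations of Gaussian Mutations on Quadratic Forms without Isolated Extreme Eigenvalues

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much an evolution strategy gains by selecting the best of λ Gaussian mutants when it minimizes a positive definite quadratic form in $\mathbb R^n$, $n\ge3$. Let $h_1\le\dots\le h_n$ be the eigenvalues of the Hessian $H$, and define $\tau>0$ by
$$\det(I+\tau H)=\lambda^2 .$$
Assume that $2\le\lambda\le2^n$, that $h_3=O(h_1)$, and that $h_n/\operatorname{Tr}H$ is bounded away from 1. The condition number is arbitrary. We prove that the best possible expected number of steps for $b$ halvings of the function value, from a worst-case starting point, is $\Theta(b/(\tau h_1))$. This holds for the (1,λ) ES and for the (1+λ) ES.

The lower bound covers every adaptation of the mutation strength, even one that knows $H$ and the optimum. The upper bound is attained by a success-based rule that knows neither $H$ nor $n$, up to an additive cost for a badly chosen initial strength. For $\lambda\ge4$ the rule can be chosen deterministic.

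Consequently, the speed-up $\ln\lambda$ known from SPHERE is the smallest one in this class. Other spectra give $(\ln\lambda)^a$ for any $a>1$, or $e^{\Theta(\sqrt{\ln\lambda})}$, or $\lambda$. We also show that neither spectral assumption can simply be dropped.

## 1. INTRODUCTION

In each step, a (1,λ) evolution strategy (ES) mutates its current search point λ times and moves to the best mutant. The (1+λ) ES makes this move only if it is not a worsening. The λ evaluations can be done in parallel, so a basic question is by what factor they reduce the number of steps when the mutation strength is adapted as well as possible.

Jägersküpper (2006a) studied this question for isotropic mutations. He proved that $\Omega(n/\ln\lambda)$ steps are needed to halve the approximation error, and that the 1/5-rule achieves $O(n/\sqrt{\ln\lambda})$ on SPHERE. He sketched a modified rule for the (1+λ) ES, and asked whether a simple, possibly deterministic, rule makes the (1,λ) ES optimal on SPHERE. Lower bounds of the same order follow from counting the possible outcomes of selection (Teytaud and Gelly, 2006; Fournier and Teytaud, 2011). These bounds do not depend on the function. They say little about ill-conditioned landscapes, where isotropic mutations are slow and a speed-up is most needed.

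Runtime bounds for such landscapes have mostly concerned a single offspring. Jägersküpper (2006b) analyzed the (1+1) ES on forms with two eigenvalues of equal multiplicity. Morinaga et al. (2021, 2024), building on Akimoto et al. (2018), bounded its time per halving by $O(\operatorname{Tr}H/h_1)$ when $\operatorname{Tr}(H^2)/(\operatorname{Tr}H)^2$ is small. Their lower bound has order $n$. For non-elitist strategies, Markov-chain methods yield linear convergence (Touré et al., 2023; Gissler, 2026), but not the dependence of the rate on $H$ and λ. There are also analyses of simplified dynamics (Arnold, 2007; Beyer and Melkozerov, 2014) and of a single step (Akimoto et al., 2020; Shir and Yehudayoff, 2020).

Here we obtain the joint dependence on λ and on the whole spectrum. For Gaussian mutations, $2\le\lambda\le 2^n$, and under the two spectral assumptions of the abstract, the optimal runtime is $\Theta(b/(\tau h_1))$. The special case $H=I$ answers Jägersküpper's question.

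There are two difficulties. The lower bound cannot rest on the best gain of a single step, which may be far larger than any gain that can be sustained. The upper bound must cope with comma selection, which accepts worsenings, while the appropriate mutation strength may change abruptly with the gradient.

Section 2 describes the algorithms, and Section 3 collects the tools. Sections 4 and 5 contain the lower and the upper bound. Section 6 derives the speed-ups and examines the assumptions.

## 2. ALGORITHM, FITNESS LANDSCAPE

Throughout, $n\ge3$, $\lambda\ge2$, and
$$f(x)=\tfrac12x^\top Hx,\qquad H=\operatorname{diag}(h_1,\dots,h_n),\qquad 0<h_1\le\dots\le h_n .$$
By isotropy, this covers all rotations and translations of $f$. The search point after $k$ steps is $x^{(k)}$, with $x^{(0)}\neq0$. For $b\ge1$ the *runtime* is
$$T_b=\min\{k: f(x^{(k)})\le2^{-b}f(x^{(0)})\}.$$
The number of evaluated mutants is $\lambda T_b$.

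The lower bound applies to every *admissible strategy*, by which we mean a loop of the following form.

1. Choose strengths $\sigma_1,\dots,\sigma_\lambda>0$ and a threshold $s_0\in(0,\infty]$. The choice may be randomized, and it may depend measurably on $f$ and on the entire history.
2. Create the mutants $x+\sigma_iz_i$, where $z_1,\dots,z_\lambda$ are fresh independent $N(0,I)$ vectors.
3. IF the best mutant has a value of at most $s_0$ THEN it replaces $x$.

Comma selection is $s_0=\infty$, and plus selection is $s_0=f(x)$. Success rules, cumulative step-size adaptation and self-adaptation are admissible. So are scale mixtures of Gaussians, such as isotropic Cauchy mutations. Other isotropic distributions, recombination and covariance matrix adaptation are not covered.

For the upper bound we use two versions of one rule. A mutant that barely beats its parent gains almost nothing, so the rule checks whether a strength *four times larger* than the current one would still succeed. Let $\gamma>0$ be the small absolute constant fixed in Section 5, and let $\eta=\gamma/8$.

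**Rule R** (randomized, $\lambda\ge2$).

1. With probability 1/64, declare the step a *test*.
2. Create λ mutants, all with strength $4\sigma$ in a test, and all with strength σ otherwise.
3. IF the step is a test THEN let $\chi:=1$ if all mutants are worse than $x$, let $\chi:=0$ otherwise, and set
$$\sigma^2:=\sigma^2\cdot\bigl(1+\eta\,(2^{-\lambda}+\gamma-\chi)\bigr).$$
4. Apply comma or plus selection. GOTO 1.

**Rule D** (deterministic, $\lambda\ge4$). Let $\lambda'=\lfloor\lambda/2\rfloor$. In every step, $\lambda'$ mutants use strength $4\sigma$ and the others use σ. The update of instruction 3 is made in every step, with $\lambda'$ in place of λ and with χ referring only to the mutants of strength $4\sigma$. Selection is among all λ mutants.

The term $2^{-\lambda}$ is the probability that all λ mutants fail on a linear function. Splitting the offspring between two strengths resembles the two-rate scheme of Doerr et al. (2019) for bit strings, although the update is different.

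## 3. PRELIMINARIES

Constants are absolute unless stated otherwise. For $t>0$ let
$$w_i(t)=\frac{th_i}{1+th_i},\qquad d(t)=\sum_iw_i(t).$$
With τ given by $\det(I+\tau H)=\lambda^2$, we abbreviate
$$w_i=w_i(\tau),\qquad d=d(\tau),\qquad d'=d-w_n,\qquad\omega=\max\{1,1/\sqrt{d'}\}.$$

For $K\ge1$ and $w\in[0,1]$ we have $1+(K-1)w\ge K^w$. Hence
$$\frac{\det(I+KtH)}{\det(I+tH)}=\prod_i\bigl(1+(K-1)w_i(t)\bigr)\ge K^{d(t)}.\tag{1}$$
Since $\prod_i(1-w_i(t))\ge1-d(t)$,
$$d(t)\ge1-1/\det(I+tH),\qquad\text{and so}\quad d\ge3/4.\tag{2}$$
Since $w_i/h_i\ge w_n/h_n$ for all $i$,
$$d'\ge d\,(1-h_n/\operatorname{Tr}H).\tag{3}$$
Thus $\omega=O(1)$ unless one eigenvalue carries almost the whole trace. The definition of τ also gives
$$2\ln\lambda\le\tau\operatorname{Tr}H\le\lambda^2.\tag{4}$$
If $\lambda\le2^n$, then $\tau h_1\le3$, and therefore $\tau h_1/4\le w_1\le\tau h_1$.

We use three classical results.

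- **Fact A** (Prékopa, 1973). Integrating a log-concave function over some of its variables gives a log-concave function of the others.
- **Fact B** (Johnson and Rogers, 1951). The mean and a mode of a unimodal distribution differ by at most $\sqrt3$ standard deviations.
- **Fact C** (Lovász and Simonovits, 1993; Guédon, 1999). If $z$ has a log-concave density and $\|\cdot\|$ is a norm, then $P\{\|z\|>ru\}\le P\{\|z\|>u\}^{(r+1)/2}$ for all $u>0$ and $r\ge1$.

## 4. LOWER BOUND

Given the values of its competitors, a winning mutant is a Gaussian vector conditioned on an ellipsoid. We therefore begin with a *conditioned step*. Fix $x$, $\sigma>0$ and $s>0$, and let $y$ be distributed as $N(x,\sigma^2I)$ conditioned on $f(y)\le s$. With $z\sim N(0,I)$, put
$$F(s)=P\{f(x+\sigma z)\le s\},\qquad p=F(s),\qquad t=\sigma^2F'(s)/F(s),$$
$$K=t/\tau,\qquad\Lambda=\max\{1,1/(\lambda p)\}.$$

The number $t$ measures the pressure of selection. The plan is as follows. A step contracts a direction of curvature $h$ at a rate of at most $O(th)$. The value $t$ can be much larger than τ, but only if many coordinates of $x$ are small compared with σ. In that case the mutation makes these coordinates grow. A weighted sum of logarithms charges the strategy for this growth.

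We group the coordinates into *blocks* $x_{(j)}=(x_{3j-2},x_{3j-1},x_{3j})$, $j\le n/3$. Blocks of three are used because isotropic random walks are transient from dimension three on, the phenomenon that also motivates the lower bound of Jägersküpper (2006a). All blocks of $x$ that we consider are assumed to be nonzero. Let
$$\Delta_j=\min\bigl\{2,\ \ln(|y_{(j)}|/|x_{(j)}|)\bigr\},\qquad\rho_j=\sigma^2/|x_{(j)}|^2 .$$
The first lemma uses Gaussian integration by parts, in the manner of Stein (1981).

**LEMMA 1.** *In a conditioned step, $E[\Delta_j]\ge\min\{1,\rho_j\}/36-7\,t\,h_{3j}$.*

PROOF. Let $g(a)=2\ln\bigl(2/(1+e^{-a})\bigr)=a-2\ln\cosh(a/2)$. Then $g(0)=0$, $g(a)\le\min\{a,2\ln2\}$, and
$$g'(a)=\frac2{1+e^a},\qquad g''<0,\qquad g'(a)+g''(a)=\frac2{(1+e^a)^2}.$$
Fix $\varepsilon>0$. For any $y\in\mathbb R^n$ write
$$\hat y=(y_{(j)},\varepsilon)\in\mathbb R^4,\qquad a(y)=\ln(|\hat y|/|\hat x|),\qquad U(y)=g(a(y)).$$
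Differentiation gives $|\nabla a|^2\le|\hat y|^{-2}\le\operatorname{div}\nabla a$. Hence
$$\operatorname{div}\nabla U\ge\frac{2}{(1+e^{a})^2|\hat y|^2}>0 .$$
Define the smooth vector field
$$V(y)=\int_0^1\nabla U(x+r(y-x))\,dr .$$
It satisfies $(y-x)\cdot V(y)=U(y)$ and $\operatorname{div}V(y)=\int_0^1r\,(\operatorname{div}\nabla U)(x+r(y-x))\,dr$.

We claim that, for every $y$,
$$\bigl[\min\{2,a(y)\}-(y-x)\cdot V(y)\bigr]+\sigma^2\operatorname{div}V(y)\ \ge\ \tfrac1{36}\min\{1,\sigma^2/|\hat x|^2\}.\tag{5}$$
Both terms on the left are nonnegative. If $a(y)\ge\ln2$, the bracket is at least $\ln(9/8)>1/36$. Otherwise $a\le\ln2$ on the whole segment from $x$ to $y$, and so $\operatorname{div}V\ge1/(36|\hat x|^2)$. This proves (5).

Next we show that $|\hat y|\,|V(y)|\le7$. By continuity we may assume $\hat y\ne\hat x$. Consider the radial function $u\mapsto g(\ln(|u|/|\hat x|))$ on $\mathbb R^4$, and average its gradient over the segment from $\hat x$ to $\hat y$. The nonzero coordinates of $V(y)$ are among the coordinates of this average. We bound its two components.

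- The component along the segment has length $|g(a)|/|\hat y-\hat x|$, where $a=a(y)$. From $g'(a)\le2e^{-a}$ we get $|g(a)|\le2|1-e^{-a}|$. Also $|\hat y-\hat x|\ge|\hat y|\,|1-e^{-a}|$. So this length is at most $2/|\hat y|$.
- The perpendicular component has length $|\hat y-\hat x|^{-1}\int g'\,d\vartheta$, where ϑ is the angle swept as seen from the origin. If the total angle is $\vartheta_0$, then $|\hat y-\hat x|\ge(|\hat x|+|\hat y|)\sin(\vartheta_0/2)\ge|\hat y|\vartheta_0/\pi$. Since $g'<2$, this length is at most $2\pi/|\hat y|$.

As $2\sqrt{1+\pi^2}<7$, the bound follows. Because $V$ lies in the block, it implies $|V\cdot\nabla f|\le7h_{3j}$ everywhere.

Let φ be the density of $N(x,\sigma^2I)$. The coarea formula gives $F'(s)=\int_{\{f=s\}}\varphi/|\nabla f|$. The divergence theorem, applied to $\varphi V$ on the ellipsoid, gives
$$E\bigl[(y-x)\cdot V-\sigma^2\operatorname{div}V\bigr]=-\frac{\sigma^2}p\int_{\{f=s\}}\frac{\varphi\;V\cdot\nabla f}{|\nabla f|}\ \ge\ -7\,t\,h_{3j}.$$
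Add the expectation of (5) and let $\varepsilon\to0$. Dominated convergence applies because $\ln|y_{(j)}|$ is integrable on the ellipsoid. ∎

The next lemma relates $t$ to the determinant. For $K\ge1$ define
$$\beta_i=(K-1)w_i,\qquad\Gamma=\sum_iw_i(t)^2x_i^2/\sigma^2 .$$
For $a\ge0$ let
$$\psi(a)=\ln(1+a)-u-u^2/4,\qquad\text{where }u=a/(1+a).$$
Then $\psi(a)\ge u^2/4$ and $\psi(a)\ge\ln(1+a)-5/4$.

**LEMMA 2.** *In a conditioned step with $K\ge1$,*
$$\sum_i\psi(\beta_i)+\Gamma/2\le2\ln\Lambda+9+\tfrac32d .$$

PROOF. Write $u_i=w_i(t)$ and $\nu=t/\sigma^2=F'(s)/F(s)$. Reweight $N(x,\sigma^2I)$ by $e^{-\nu f}/M$, where $M$ is the normalizing constant. The result has independent coordinates $N\bigl((1-u_i)x_i,(1-u_i)\sigma^2\bigr)$. Let $Y$ be the value of $f$ under this distribution. Gaussian integration yields
$$-2\ln M=\sum_i\bigl(\ln(1+th_i)+u_ix_i^2/\sigma^2\bigr),$$
$$2\nu\,E[Y]=\sum_i\bigl(u_i+u_i(1-u_i)x_i^2/\sigma^2\bigr),$$
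$$\nu^2\operatorname{Var}Y=\sum_i\bigl(u_i^2/2+u_i^2(1-u_i)x_i^2/\sigma^2\bigr)\ \le\ S:=\tfrac12\sum_iu_i^2+\Gamma .$$

Add to $Y$ an independent exponential variable of mean $1/\nu$. The sum has the density $r\mapsto\nu e^{-\nu r}F(r)/M$. The set $\{(y,r):f(y)\le r\}$ is convex, so $F$ is log-concave by Fact A. Thus this density is log-concave, and by the choice of ν it is maximal at $s$. Fact B gives
$$\nu s\le\nu E[Y]+1+\sqrt{3(1+S)} .$$
Moreover, $p\le e^{\nu s}M$ by Markov's inequality, and $2\sqrt{3(1+S)}\le6+(1+S)/2$. Combining these estimates,
$$\sum_i\psi(th_i)+\Gamma/2\ \le\ 2\ln(1/p)+9\ \le\ \sum_i\ln(1+\tau h_i)+2\ln\Lambda+9 .$$

Finally, $1+th_i=(1+\tau h_i)(1+\beta_i)$ and $u_i=(\beta_i+w_i)/(1+\beta_i)$. The function $u+u^2/4$ has slope at most 3/2 on $[0,1]$. Therefore $\psi(th_i)-\ln(1+\tau h_i)\ge\psi(\beta_i)-\frac32w_i$, and the lemma follows. ∎

Let
$$\mathcal J=\{j:3j<n,\ \tau h_{3j}\le1\},\qquad A=\sum_{j\in\mathcal J}\min\{1,\rho_j\}.$$
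Lemma 2 implies that a large $K$ forces a large $A$.

**LEMMA 3.** *There is a constant $C_0$ such that $K\ge1+C_0\,\omega\Lambda$ implies $A\ge756\,Kd'$.*

The proof is elementary and is given in the appendix. We can now prove the lower bound, which needs no assumption on the spectrum.

**THEOREM 1.** *There is a constant $c>0$ with the following property. Let $n\ge3$, $\lambda\ge2$ and $H$ be arbitrary. For every starting point whose blocks are all nonzero there is a finite $b_0=b_0(H,\lambda,x^{(0)})$ such that, for every admissible strategy and all $b$,*
$$E[T_b]\ \ge\ c\,\frac{b-b_0}{\omega\,\tau\,h_3}.$$
*There are starting points with $b_0=0$.*

PROOF. For $j\in\mathcal J\cup\{1\}$ let
$$\theta_j=\mathbf 1\{j=1\}+\frac{\tau h_3}{d'}\,\mathbf 1\{j\in\mathcal J\}.$$
For $j\in\mathcal J$ we have $\tau h_{3j}\le2w_{3j}$, so $\sum_{j\in\mathcal J}\tau h_{3j}\le2d'$. In a conditioned step, Lemma 1 therefore gives
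$$E\Bigl[\sum_j\theta_j\Delta_j\Bigr]\ge\tau h_3\Bigl(\frac A{36\,d'}-21K\Bigr).$$
By Lemma 3, the right-hand side is nonnegative if $K\ge1+C_0\omega\Lambda$. So in all cases it is at least $-\Lambda\mu$, where $\mu=21(1+C_0)\,\omega\tau h_3$. Let $\bar\theta_j=\theta_j/\sum_l\theta_l$ and $X=\sum_j\bar\theta_j\Delta_j$. Since $\sum_l\theta_l\ge1$, we have $E[X]\ge-\Lambda\mu$. Also $X\le2$.

Now consider a step of an admissible strategy, conditioned on the history and on the choices in instruction 1. Almost surely no block of the search point is ever zero. Define $X$ as before, with $y$ the next search point, so that $X=0$ if no mutant is accepted.

Let $s_i$ be the minimum of $s_0$ and the values of all mutants other than the $i$th. It is independent of $z_i$. Up to a null event, mutant $i$ is accepted if and only if its value is at most $s_i$. Let $p_i$ and $\Lambda_i$ belong to the conditioned step $(x,\sigma_i,s_i)$. Then $\sum_iE[p_i]\le1$ and $p_i\Lambda_i\le p_i+1/\lambda$. Hence
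$$E[X]\ge-\mu\sum_iE[p_i\Lambda_i]\ge-2\mu .\tag{6}$$

Define the potential
$$\Psi(x)=\sum_j\bar\theta_j\ln\frac{h_{3j-2}\,|x_{(j)}|^2}{2\bar\theta_j}.$$
Concavity of the logarithm gives $\Psi\le\ln f$. Equality holds at the point with $x_{3j-2}^2=2\bar\theta_j/h_{3j-2}$ for $j\in\mathcal J\cup\{1\}$ and all other coordinates zero. This point may serve as a starting point, since the argument only uses the blocks in $\mathcal J\cup\{1\}$. Put $b_0=(\ln f(x^{(0)})-\Psi(x^{(0)}))/\ln2$.

Let $X_k$ be the value of $X$ in step $k$. This step changes Ψ by at least $2X_k$. Suppose that $E[T_b]<\infty$. Then almost surely
$$\sum_{k\le T_b}(2-X_k)\ \ge\ 2T_b+\tfrac12(b-b_0)\ln2 .$$
The summands are nonnegative, so by (6) the left-hand side has expectation at most $(2+2\mu)E[T_b]$. Thus $E[T_b]\ge(b-b_0)\ln2/(4\mu)$. ∎

## 5. UPPER BOUND

Fix $x\ne0$, and from now on let $g=Hx$ be the gradient. Then
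$$f(x+\sigma z)-f(x)=\sigma\,g\cdot z+\sigma^2f(z).$$
We first show that the determinant also controls the probability of a good mutant from below.

**LEMMA 4.** *Let $t>0$, $D=1+d(t)$ and $\sigma_t^2=t\,w_1(t)f(x)/(72D)$. With probability at least*
$$\tfrac1{40}\,e^{-2d(t)}\det(I+tH)^{-1/2},$$
*a vector $z\sim N(0,I)$ satisfies both $f(x+\sigma z)<f(x)$ for all $0<\sigma\le\sigma_t$ and $f(x+\sigma_tz)\le(1-w_1(t)/12)f(x)$.*

PROOF. Let $\Sigma=(I+tH)^{-1}$. The density of $N(0,I)$ is everywhere at least $\det(I+tH)^{-1/2}$ times that of $N(0,\Sigma)$. So it suffices to obtain the probability $e^{-2d(t)}/40$ for $z\sim N(0,\Sigma)$.

Let $G^2=g^\top\Sigma g$, and note that $G^2\ge2w_1(t)f(x)/t$. Write $z=\zeta\,\Sigma g/G+z'$. Here $\zeta=g\cdot z/G$ is standard normal, and $z'$ is independent of ζ with covariance at most Σ. Since $tH\preceq\Sigma^{-1}$,
$$tf(z)\le\zeta^2+2tf(z'),\qquad E[2tf(z')]\le\operatorname{Tr}(tH\Sigma)=d(t).$$
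The event $2tf(z')\le2d(t)$ has probability at least 1/2. The independent event $-2\sqrt D\le\zeta\le-\sqrt D$ has probability at least $e^{-2D}/\sqrt{2\pi}$. Both occur with probability at least $e^{-2d(t)}/40$.

In that case $f(z)\le6D/t$ and $g\cdot z\le-G\sqrt D\le-12\sigma_tD/t$. For $\sigma\le\sigma_t$, the change of $f$ is then at most $-6\sigma\sigma_tD/t$. At $\sigma=\sigma_t$ this equals $-w_1(t)f(x)/12$. ∎

The losses caused by comma selection are measured by
$$Q=\min_{i\le\lambda}f(z_i),\qquad q=E[Q].$$

**LEMMA 5.** *We have $q\ge d/(6\tau)$, and $E[Q^2]\le C_1q^2$ for a constant $C_1\ge1$.*

PROOF. By Jensen's inequality and (1),
$$e^{-2\tau q}\le E[e^{-2\tau Q}]\le\lambda\det(I+2\tau H)^{-1/2}\le2^{-d/2}.$$
This gives the first claim. Next, $\sqrt f$ is a norm, $P\{Q>u\}=P\{f(z)>u\}^\lambda$, and $P\{Q>2q\}\le1/2$. Fact C yields $P\{Q>2qr^2\}\le2^{-(r+1)/2}$ for $r\ge1$. Integration gives the second claim. ∎

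We now fix $\delta=1/(64C_1)$ and $\gamma=\delta/60$. Define the expected change at strength σ and the excess failure probability of a test:
$$m(\sigma)=E\bigl[\min_if(x+\sigma z_i)\bigr]-f(x),$$
$$\operatorname{ex}(\sigma)=P\bigl\{\min_if(x+4\sigma z_i)>f(x)\bigr\}-2^{-\lambda}.$$
The next lemma shows that gains and losses have the same scale $q\sigma^2$, whatever the gradient is.

**LEMMA 6.** *There is a constant $c_1>0$ such that the following hold for all $x\neq0$ and $\sigma>0$.*

*(a) $m(\sigma)\le q\sigma^2$ and $\operatorname{ex}(\sigma)\ge0$.*

*(b) If $\operatorname{ex}(\sigma)\le\delta$, then $m(\sigma)\le-q\sigma^2/2$.*

*(c) If $q\sigma^2\le c_1w_1f(x)$, then $\operatorname{ex}(\sigma)\le\gamma/2$.*

PROOF. Condition on the unordered pairs $\{z_i,-z_i\}$, so that only λ independent fair signs remain. Call $i$ *promising* if $|g\cdot z_i|\ge4\sigma f(z_i)$, and let $N$ be the number of promising indices. At strength $4\sigma$, a promising mutant succeeds for exactly one sign, and the other mutants never succeed. Hence
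$$\operatorname{ex}(\sigma)=E[2^{-N}-2^{-\lambda}],\qquad\tfrac14P\{N\le1\}\le\operatorname{ex}(\sigma)\le P\{N<\lambda\}.\tag{7}$$

(a) For the index that attains $Q$, the linear term has conditional mean zero. So the conditional expected change is at most $\sigma^2Q$.

(b) If $N\ge2$, take two promising indices, and let $a\ge4\sigma Q$ be the smaller of their two values $|g\cdot z_i|$. With conditional probability 3/4, one of the two linear terms is negative, and the change at strength σ is at most $-\frac34\sigma a$. Otherwise it is at most $\frac54\sigma a$. The conditional expected change is thus at most $-\sigma a/4\le-\sigma^2Q$. By the proof of (a), the Cauchy–Schwarz inequality, Lemma 5 and (7),
$$m(\sigma)\le-q\sigma^2+2\sigma^2E\bigl[Q\,\mathbf 1\{N\le1\}\bigr]\le-q\sigma^2\bigl(1-2\sqrt{4C_1\delta}\bigr)=-q\sigma^2/2 .$$

(c) Choose a constant $M\ge e^8$ with $\exp(-M^{1/8}/40)\le\gamma/2$, and let $\lambda_0^2=2\sqrt M$.

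Suppose first that $\lambda\ge\lambda_0$. Put $t=\tau/M$ and $R=\lambda^2/\det(I+tH)$. By (1), $R\ge M^{d(t)}\ge e^{8d(t)}$. Also $R\ge\sqrt M$: either $\det(I+tH)\le2$, or $d(t)\ge1/2$ by (2). So the probability in Lemma 4 is at least $R^{1/4}/(40\lambda)\ge M^{1/8}/(40\lambda)$. From $w_1(t)\ge w_1/M$, $D\le7d/3$ and Lemma 5 we get
$$\sigma_t^2\ge\frac{w_1f(x)}{1008\,M^2q}.$$
For small enough $c_1$ we therefore have $4\sigma\le\sigma_t$, and all λ mutants fail with probability at most $\gamma/2$.

Now suppose that $\lambda<\lambda_0$. From $q\ge1/(8\tau)$, $w_1\le\tau h_1$ and $|g|^2\ge2h_1f(x)$ we get $\sigma\le2\sqrt{c_1}\,\tau|g|$. By Markov's inequality and (4), for any $a>0$, an index fails to be promising with probability at most
$$P\{|g\cdot z|<a|g|\}+P\{4\sigma f(z)>a|g|\}\le a+4\sqrt{c_1}\,\lambda_0^2/a .$$
Take $a=\gamma/(4\lambda_0)$, and take $c_1$ so small that the second term is at most $a$. Then (7) and a union bound finish the proof. ∎

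As in Akimoto et al. (2018) and Morinaga et al. (2021), we use a potential that penalizes a badly adapted strength. To handle comma selection, we add to $f$ a reserve proportional to $q\sigma^2$, which pays for the worsenings.

**THEOREM 2.** *Let the (1,λ) ES or the (1+λ) ES use Rule R ($\lambda\ge2$) or Rule D ($\lambda\ge4$). Let $H$, $x^{(0)}\ne0$ and the initial strength $\sigma^{(0)}>0$ be arbitrary. Put $\ell=\ln\bigl(q\,(\sigma^{(0)})^2/f(x^{(0)})\bigr)$, where for Rule D the number $q$ is taken for $\lambda'$ mutants. There is a constant $C$ such that, for all $b\ge1$ and $a\ge0$, with probability at least $1-e^{-a}$,*
$$T_b\le C\Bigl(\frac{b+a+\max\{\ell,0\}}{w_1}+\max\{-\ell,0\}\Bigr).$$

PROOF. Consider Rule R, and let $p_0=1/64$ be the probability of a test. Write $v=q\sigma^2$. A prime denotes the value after one step, and expectations are conditioned on the current state. The expected change of $f$ is at most $\frac{63}{64}m(\sigma)+\frac1{64}m(4\sigma)$ under either selection. By Lemma 6,
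$$E[f'-f]\le\begin{cases}-v/5&\text{if }\operatorname{ex}(\sigma)\le\delta,\\ 2v&\text{always.}\end{cases}\tag{8}$$
The update of σ gives
$$E[v'-v]=p_0\eta\,(\gamma-\operatorname{ex}(\sigma))\,v .$$

Let $L=6/(p_0\eta\delta)$ and $W=f+Lv$. If $\operatorname{ex}(\sigma)\le\delta$, the expected change of $Lv$ is at most $6\gamma v/\delta=v/10$. Otherwise it is at most $-5v$. In both cases, (8) yields
$$E[W']\le W-v/10 .\tag{9}$$

We always have $v/v'\le2$. For $|u|\le1/2$ we have $1/(1+u)\le1-u+2u^2$. So Lemma 6(c) shows that
$$v\le c_1w_1f\quad\Longrightarrow\quad E[v/v']\le1-p_0\eta\,(\gamma/2-2\eta)=1-p_0\eta\gamma/4 .\tag{10}$$

Let $c_2=c_1/(1+Lc_1)$ and $\alpha=c_2w_1/40\le1/4$, and define
$$Z=W^{1/2+\alpha}(Lv)^{-\alpha}\ \ge\ \sqrt f .$$
Since $1/2+2\alpha\le1$, Hölder's inequality and (9) give
$$E[Z'/Z]\le\Bigl(1-\frac v{10W}\Bigr)^{1/2}E[v/v']^{\alpha}.$$
If $v\le c_1w_1f$, this is at most $\exp(-\alpha p_0\eta\gamma/4)$ by (10). Otherwise $v/W\ge c_2w_1$, and it is at most $\exp(-c_2w_1/20+\alpha)=e^{-\alpha}$. Hence $E[Z']\le e^{-c_3w_1}Z$ in every state, for a constant $c_3>0$. By Markov's inequality,
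$$P\{T_b>k\}\le2^{b/2}\,(1+Le^{\ell})^{1/2}\,(1+e^{-\ell}/L)^{\alpha}\,e^{-c_3w_1k}.$$
This proves the claim for Rule R.

For Rule D, apply the lemmas with $\lambda'\ge2$ in place of λ. The selected point is at least as good as the best of $\lambda'$ mutants of strength σ, so (8) remains true. The rest of the proof applies with $p_0=1$. It gives the claim with $w_1(\tau')$ in place of $w_1$, where $\det(I+\tau'H)=\lambda'^2$. By (1) and (2), $(\tau/\tau')^{3/4}\le(\lambda/\lambda')^2\le9$. Hence $w_1(\tau')\ge w_1/19$. ∎

The *optimal runtime* of a class of strategies is the infimum over the class of $\sup_{x^{(0)}}E[T_b]$. Theorems 1 and 2, together with (3), give our main result.

**THEOREM 3.** *Let $n\ge3$ and $2\le\lambda\le2^n$. Assume that, for some $\kappa>1$,*
$$h_3\le\kappa h_1\qquad\text{and}\qquad h_n\le(1-1/\kappa)\operatorname{Tr}H .$$
*Then the optimal runtime is*
$$\Theta\Bigl(\frac b{\tau h_1}\Bigr),\qquad\text{where }\det(I+\tau H)=\lambda^2,$$
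*with constants depending only on κ. This holds for the class of all admissible strategies, for those with comma selection, and for those with plus selection. Rule R, and Rule D if $\lambda\ge4$, attain this order when $\ell=O(1)$. Any other initial strength adds a term independent of $b$.*

## 6. DISCUSSION AND OUTLOOK

Define the *speed-up* as the optimal runtime for two offspring divided by that for λ offspring. By (4), it is $\Theta(\tau\operatorname{Tr}H)$ under the assumptions of Theorem 3, and so it is always $\Omega(\ln\lambda)$. The table gives examples for $\lambda\le2^n$. The calculations are in the appendix.

| Spectrum | Order of the speed-up |
|---|---|
| As in Theorem 3, with $\ln\lambda\le\operatorname{Tr}H/h_n$ (e.g. SPHERE) | $\ln\lambda$ |
| $h_i=(n+1-i)^{-a}$, with $a>1$ constant | $(\ln\lambda)^a$ |
| $h_i=r^i$, with $r>1$ constant | $\exp\bigl(2\sqrt{\ln r\cdot\ln\lambda}\bigr)$ |
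| $k$ eigenvalues equal to $\xi\ge n\lambda^{2/k}$, the others equal to 1, with $2\le k\le n-3$ | $k\,(\lambda^{2/k}-1)$ |

On SPHERE, the (1,λ) ES with the deterministic Rule D thus needs $O(b\,n/\ln\lambda)$ expected steps for $4\le\lambda\le2^n$ and $\ell=O(1)$. This is the performance that Jägersküpper (2006a) asked for. At the other end, $k=2$ gives a linear speed-up from selection alone.

We now examine the two spectral assumptions. If one eigenvalue dominates the trace, the factor ω in Theorem 1 can be large. For plus selection this factor is exactly right.

**THEOREM 4.** *Let $n\ge3$, $2\le\lambda\le2^n$ and $h_3\le\kappa h_1$. The optimal runtime of admissible strategies with plus selection is $\Theta(b/(\omega\tau h_1))$, with constants depending only on κ.*

PROOF. Theorem 1 gives the lower bound, and Theorem 2 gives the upper bound if $d'\ge1$. So let $d'<1$, put $t=\omega^2\tau=\tau/d'$, and use the strength $\sigma_t$ of Lemma 4 in every step. This strategy uses knowledge of $H$.

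Since $w_i(t)\le\omega^2w_i$, we have $d(t)\le2$. The product in (1) gives $\det(I+tH)\le e\,\omega^2\lambda^2$. Since $\omega^2w_1\le1$, we have $w_1(t)\ge\omega^2w_1/2$. By Lemma 4, each step reduces $f$ by a fraction of at least $\omega^2w_1/24$ with probability $\Omega(1/\omega)$. As $f$ never increases, $E[f']\le(1-\Omega(\omega w_1))f$. Markov's inequality finishes the proof. ∎

For example, let $H=\operatorname{diag}(1,\dots,1,\xi)$ with $\xi\ge n\lambda^2$ and $n\ge4$. Then $\tau=\Theta(\lambda^2/\xi)$ and $d'=\Theta(n\lambda^2/\xi)$, so the optimal runtime is $\Theta(b\sqrt{n\xi}/\lambda)$.

At the lower end of the spectrum, $h_3$ cannot be replaced by $h_1$ in Theorem 1. In the following example $\omega\tau h_1=\Theta(\varepsilon)$.

**PROPOSITION 1.** *Let $H=\operatorname{diag}(\varepsilon,1,1)$ and $\lambda=3$. For all small enough $\varepsilon>0$, some admissible strategy with comma selection has $E[T_b]=O(b+\ln(1/\varepsilon))$ from every starting point.*

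PROOF. Let $|x|=1$, and let $y=x+\sigma z^*$ be the best of three mutants. The expectation $E[|y|^{1/4}]$ is continuous in $x$ and $\varepsilon\ge0$, because ties have probability zero. Consider $\varepsilon=0$. Then the first coordinate of $z^*$ is standard normal and independent of the other two.

If $x$ is not on the first axis, $E[x\cdot z^*]$ has a negative limit as $\sigma\to0$. Hence $E[|y|^{1/4}]<1$ for small σ. If $x$ is on the first axis, then $(z_2^*)^2+(z_3^*)^2$ is the minimum of three $\chi^2_2$ variables, which has mean 2/3. Taylor expansion gives
$$E[|y|^{1/4}]=1+\tfrac18\bigl(\tfrac53-\tfrac74\bigr)\sigma^2+o(\sigma^2),$$
which is again less than 1 for small σ.

By compactness of the unit sphere, there are $\theta<1$, $\varepsilon_0>0$ and a measurable choice $\sigma(x)$ with $E[|y|^{1/4}]\le\theta$ for all $\varepsilon\le\varepsilon_0$. Extend this choice to all $x\neq0$ by scaling. Then $E[|x^{(k)}|^{1/4}]\le\theta^k|x^{(0)}|^{1/4}$. Since $\varepsilon|x|^2\le2f(x)\le|x|^2$, we get $P\{T_b>k\}\le\theta^k(2^b/\varepsilon)^{1/8}$. ∎

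This strategy knows where the optimum is. We leave open whether a comparison-based rule can exploit an isolated flat direction, and whether $h_2$ can replace $h_3$ in Theorem 1. Two further limitations remain. Our lower bound concerns expectations and Gaussian scale mixtures, whereas the bound of Jägersküpper (2006a) holds with overwhelming probability for arbitrary isotropic distributions. Also, the constant γ provided by our proof is far too small for practical use.

## APPENDIX

### Proof of Lemma 3

Let $\varepsilon=10^{-5}$ and $B=(K-1)d'=\sum_{i<n}\beta_i$. We assume $K-1\ge C_0\omega\Lambda$ for a sufficiently large constant $C_0\ge1$.

*Step 1: $1+\Gamma\le\varepsilon^2B$.* If $d'\ge1/4$, then Lemma 2 and $d\le d'+1$ give
$$1+\Gamma\le22+4\ln\Lambda+3d'\le91\,\Lambda d'\le91B/C_0 .$$
If $d'<1/4$, then $w_n\ge1/2$ by (2), and so $\psi(\beta_n)\ge\ln(K-1)-2$. Since $(K-1)^2d'\ge C_0^2\Lambda^2$, Lemma 2 gives
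$$\Gamma/2\le13+\ln\frac{\Lambda^2}{K-1}\le13+\ln\frac B{C_0^2}.$$
Thus $1+\Gamma\le2e^{\Gamma/2}\le2e^{13}B/C_0^2$. In both cases the claim holds for large $C_0$.

*Step 2: the indices $i<n$ with $\beta_i\le\varepsilon$ contribute at least $B/2$ to $B$.* Suppose not. Let $\mathcal S=\{i\le n:\beta_i>\varepsilon\}$ and $d_{\mathcal S}=\sum_{i\in\mathcal S}w_i$. Then $n\in\mathcal S$, $d_{\mathcal S}-w_n\ge d'/2$, and $d_{\mathcal S}\ge d/2$. Therefore
$$\sum_{i,l\in\mathcal S,\ i<l}w_iw_l\ \ge\ \tfrac12d_{\mathcal S}(d_{\mathcal S}-w_n)\ \ge\ 3d'/32 .$$

The function $(e^{\psi(a)}-1)/a$ is positive and continuous on $[\varepsilon,\infty)$ and tends to $e^{-5/4}$. So there is a constant $c'>0$ with $e^{\psi(a)}\ge1+c'a$ on this interval. Let $k=c'(K-1)$, which is at least 40 for large $C_0$. For $w\in[0,1]$,
$$1+kw\ge(1+20w)(1+kw/42)\ge e^{3w}(1+kw/42).$$
Lemma 2 now yields
$$\Lambda^2e^{9+3d/2}\ \ge\ \prod_{i\in\mathcal S}(1+kw_i)\ \ge\ e^{3d/2}\,(k/42)^2\cdot3d'/32 .$$
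Hence $K-1=O(\Lambda/\sqrt{d'})$, a contradiction for large $C_0$.

*Step 3.* The $\beta_i$ are nondecreasing, so the indices of Step 2 form an initial segment $\{1,\dots,m\}$. They satisfy $w_i\le\varepsilon$, and thus all blocks $j\le J:=\lfloor m/3\rfloor$ belong to $\mathcal J$. Let $\tilde\beta_j=\beta_{3j-2}$.

Every $\beta_i$ in a block $j<J$ is at most $\tilde\beta_{j+1}$. At most five further indices $i\le m$ remain. Since $B\ge\varepsilon^{-2}$ by Step 1,
$$\sum_{j\le J}\tilde\beta_j\ \ge\ (B/2-5\varepsilon)/3\ \ge\ B/7 .$$
For $i\le m$ we have $w_i(t)\ge\beta_i/2$, and so $\Gamma\ge\sum_{j\le J}\tilde\beta_j^2/(4\rho_j)$.

For $0\le\beta\le\varepsilon$ and $\rho>0$,
$$\min\{1,\rho\}\ \ge\ \frac\beta\varepsilon-\frac{\beta^2}{4\varepsilon^2\rho}.$$
This is clear for $\rho\ge1$, and for $\rho<1$ it is the inequality of arithmetic and geometric means. Summing over $j\le J$ and using Step 1,
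$$A\ \ge\ \frac B{7\varepsilon}-\frac\Gamma{\varepsilon^2}\ \ge\ \frac B{7\varepsilon}-B\ \ge\ 1512\,B\ \ge\ 756\,Kd'.\qquad∎$$

### Calculation of the speed-ups

The last three rows of the table satisfy the assumptions of Theorem 3 with a constant κ. It remains to estimate $\tau\operatorname{Tr}H$. Recall that $\tau h_1\le3$.

*Row 1.* Concavity gives $2\ln\lambda\ge(\operatorname{Tr}H/h_n)\ln(1+\tau h_n)$. Hence $\tau h_n\le e^2-1$, and the same inequality then gives $\tau\operatorname{Tr}H=O(\ln\lambda)$. The matching lower estimate is (4).

*Row 2.* Here $\operatorname{Tr}H=\Theta(1)$. The sum $\sum_{j\le n}\ln(1+\tau j^{-a})$ is at most $\int_0^\infty\ln(1+\tau u^{-a})\,du=O(\tau^{1/a})$. It is at least $\min\{n,\lfloor\tau^{1/a}\rfloor\}\ln2$, and $\tau^{1/a}\le3n$. So $\tau=\Theta((\ln\lambda)^a)$.

*Row 3.* Here $\operatorname{Tr}H=\Theta(h_n)$. Write $\tau h_n=r^m$, so that $-O(1)\le m\le n+O(1)$. Then
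$$2\ln\lambda=\sum_{j=0}^{n-1}\ln(1+r^{m-j})=\tfrac12m^2\ln r+O(|m|+1).$$
Thus $m=2\sqrt{\ln\lambda/\ln r}+O(1)$.

*Row 4.* Here $\operatorname{Tr}H=\Theta(k\xi)$ and $\tau\le\lambda^{2/k}/\xi\le1/n$. Hence $\lambda^2/e\le(1+\tau\xi)^k\le\lambda^2$. Since $\lambda^2\ge4>e$, this gives $\tau\xi=\Theta(\lambda^{2/k}-1)$.
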